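\documentclass[times,sort&compress,3p,preprint]{elsarticle}
\usepackage{amssymb,amsmath,amsthm,enumerate}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Model}{Model}
\renewcommand{\theModel}{\Alph{Model}}
\numberwithin{equation}{section}

\def\E{\mathbb{E}}
\def\F{\mathbb{F}}
\def\R{\mathbb{R}}
\def\bU{\boldsymbol U}
\def\bV{\boldsymbol V}
\def\bW{\boldsymbol W}
\def\bX{\boldsymbol X}
\def\bY{\boldsymbol Y}
\def\bZ{\boldsymbol Z}
\def\be{\boldsymbol e}
\def\bu{\boldsymbol u}
\def\bx{\boldsymbol x}
\def\bz{\boldsymbol z}
\def\bone{\boldsymbol 1}
\def\bTheta{\boldsymbol\Theta}
\def\RV{\mathcal{RV}}
\def\MRV{\mathcal{MRV}}
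\def\cJ{\mathcal J}
\def\cP{\mathcal P}
\def\cT{\mathcal T}
\def\MES{\mathrm{MES}}
\def\VaR{\mathrm{VaR}}
\def\Var{\mathrm{Var}}
\def\ind{\mathbb{I}}
\def\dd{\,\mathrm d}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\oa}{\overline\alpha}
\newcommand{\ua}{\underline\alpha}

\begin{document}

\begin{frontmatter}

\title{Hidden regular variation behind heavier noise:\\ identification and optimal estimation in additive models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Additive models describe a vector of risks as a systemic component plus independent idiosyncratic noise terms. The hidden regular variation of the sum loses sight of the systemic component once chance coincidences in the noise dominate the joint tail. We show that this component can nevertheless be recovered. First, suppose that it is regularly varying away from the directions of the noise, and that its extremes there are more frequent than simultaneous extremes of two independent copies. We prove that its tail index and limit measure in that region are determined by the law of the sum and can be estimated consistently. The noise terms may have arbitrary unknown distributions. Then, under polynomial bounds on the noise tails and for a systemic component with finite mean that satisfies a second order condition, we find the minimax rate for the tail index. It is always polynomial, and it equals the rate for noiseless data exactly up to the point where hidden regular variation fails. In a one-factor model with polynomially decaying noise densities the noiseless rate persists further. Finally, if the systemic limit measure stays away from the directions of the noise, we determine exactly the extreme levels at which the Marginal Expected Shortfall of the systemic component can be estimated with uniformly vanishing relative error.
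\end{abstract}

\begin{keyword}
additive models \sep convolution logarithm \sep deconvolution \sep expected shortfall \sep hidden regular variation \sep minimax rate \sep systemic risk
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Losses in finance and insurance tend to be heavy tailed, and the standard description of their joint extremes is \emph{multivariate regular variation} (MRV); see \cite{Resnick2007}. If the components are rarely large together, the limit measure sits on the axes and carries no information about joint losses. \emph{Hidden regular variation} (HRV), which goes back to Ledford and Tawn \cite{LT} and Resnick \cite{Resnick2002}, removes the axes and looks for a second limit measure on what remains.

A natural source of such behavior is the additive model
\[
\bZ=\bY+\bV
\]
proposed by Weller and Cooley \cite{WC}. In the version of Das and Fasen-Hartmann \cite{DF}, the vector $\bY=(Y_1,Y_2)$ has independent components with tail indices $\alpha_1\le\alpha_2$, which we think of as idiosyncratic losses. The systemic loss $\bV$ is independent of $\bY$, is tail dependent, and has a lighter tail of index $\alpha_0$. They prove that $\bZ$ inherits its hidden regular variation from $\bV$ if
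\begin{equation}\label{barrier}
\alpha_0<\alpha_1+\alpha_2;
\end{equation}
see also Das and Resnick \cite[Proposition 3.2]{DR}. For finite means and $\alpha_0<1+\alpha_2$ they go on to derive the limit behavior of the \emph{Marginal Expected Shortfall}
\[
\MES(p)=\E\{Z_1\mid Z_2>\VaR_{1-p}(Z_2)\},
\]
where $\VaR_{1-p}$ is the $(1-p)$-quantile. Under further conditions on $\bY$ they also treat the variants $\MES^+$, $\MES^{\min}$ and $\MES^{\max}$, which condition on the sum, the minimum and the maximum. Estimators of the MES of an observed vector are given in \cite{CEHZ,DF2018,CM}.

If the inequality \eqref{barrier} is reversed, almost all joint extremes of $\bZ$ are coincidences of a large $Y_1$ with a large $Y_2$. Both limit measures of $\bZ$ are then those of the noise. Das and Resnick \cite[Section 3.2]{DR} describe confounding of this type as an identifiability problem of additive models. The later theory of sums in \cite{DF2023} computes the limit measures of a sum from those of its terms. We ask the inverse question, which is the one a user of the model faces: can the tail of $\bV$ be learned from a sample of $\bZ$ when it does not show in these limit measures?

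In this paper we show that it can, for every value of $\alpha_0$. We work in $\R^d$ and let the noise be a sum of independent terms, each taking values in a known proper linear subspace. Let $\F$ be the union of these subspaces. The main results are the following.
\begin{enumerate}[(1)]
\item Suppose that $\bV$ is regularly varying on $\R^d\setminus\F$ and that $\Pr(\|\bV\|>t)^2$ is of smaller order than $\Pr(\mathrm{dist}(\bV,\F)>t)$. Then the tail index and the limit measure of $\bV$ on $\R^d\setminus\F$ are identified and consistently estimable, whatever the laws of the noise terms (Theorem~\ref{thm:ident} and Corollary~\ref{cor:cons}).
\item Suppose in addition that the noise tails obey polynomial bounds, and that $\bV$ is regularly varying on $\R^d\setminus\{0\}$ with index in $[\ua,\oa]\subset(1,\infty)$ and a relative error $O(t^{-\beta})$, $0<\beta\le1$. Then the minimax rate for $\alpha_0$ is
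\begin{equation}\label{rate}
r_n=n^{-\beta/\{2\beta+\oa+(\oa-a)_+\}}
\end{equation}
(Theorem~\ref{thm:minimax}). Here $a$ is the exponent of noise coincidences in a fixed cone charged by $\bV$, and $a=\alpha_1+\alpha_2$ in the bivariate model. Thus \eqref{barrier} marks a change in the rate of estimation and is no limit to identification. For a single nonnegative common factor and independent noise coordinates with polynomially decaying densities, $a$ improves to $a+d-1$ (Theorem~\ref{thm:factor}).
\item If the limit measure of $\bV$ is also carried by that cone, then the MES of $\bV$ and its three variants at levels $p_n\to0$ can be estimated with uniformly vanishing relative error if and only if $r_n\log(1/p_n)\to0$ (Theorem~\ref{thm:mes}).
\end{enumerate}

The method is to look for hidden regular variation in a smoothed \emph{convolution logarithm} of the law of $\bZ$. The logarithm turns independent sums into sums of signed measures, so each noise term stays on its own subspace and coincidences disappear. Only frequencies near zero are used, and therefore neither zeros nor fast decay of the characteristic function of the noise cause any difficulty.

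The ingredients have a history. Logarithms of characteristic functions are the basis of Kotlarski's identification of a common term in repeated measurements \cite{Kotlarski} and of the estimator of Li and Vuong \cite{LV}; both assume non-vanishing characteristic functions. The closest model is that of Gassiat, Le Corff and Leh\'ericy \cite{GLL}. They identify a multivariate signal under unknown noise with independent components, but their signal has light tails. These works aim at the whole distribution, where smooth noise forces logarithmic rates for the density \cite{Fan}. For infinitely divisible laws the convolution logarithm is essentially the L\'evy measure. Its tail equivalence with the law is classical \cite{EGV,HL}, and it has been estimated through the logarithm or its series in \cite{BG,NR}. Tails of analytic functions of a measure on the line go back to \cite{CNW}. Our lower bounds start from the two hypotheses of Hall and Welsh \cite{HW}. Existing extreme value methods for latent factors treat factors that determine the limit measure of the data \cite{BB} or that can first be reconstructed \cite{VLVI}. We know of no earlier result on recovering the tail of $\bV$ when \eqref{barrier} is reversed.

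Section~\ref{sec:prelim} recalls regular variation and introduces the convolution logarithm. Section~\ref{sec:ident} contains the model and the identification theorem. Estimators, optimal rates and risk measures are the subject of Section~\ref{sec:est}, and Section~\ref{sec:concl} lists some questions left open.

\section{Preliminaries}\label{sec:prelim}

Throughout, $d\ge2$ and $\|\cdot\|$ is the Euclidean norm. For a function $f$ on $\R^d$ and a measure $\mu$ we write $f_t=f(\cdot/t)$ and $\mu(f)=\int f\dd\mu$. The letter $C$ stands for finite constants which may change from line to line. We often use
\[
\psi(r)=1\wedge(r-1)_+=\int_1^2\ind\{r>u\}\dd u,\qquad \Psi(\alpha)=\int_1^2u^{-\alpha}\dd u .
\]

\subsection{Regular variation outside a cone}

We write $\RV_\gamma$ for the functions that are regularly varying at infinity with index $\gamma$. If $\pi:(0,\infty)\to(0,\infty)$ is bounded, non-increasing and regularly varying, then Potter's bounds \cite[Theorem 1.5.6]{BGT} give constants $C$ and $\lambda$ such that
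\begin{equation}\label{potter}
\pi(t/c)\le Cc^{\lambda}\pi(t)\quad\text{for all } t>0,\ c\ge1 .
\end{equation}
Let $\F\subset\R^d$ be a closed cone and let $\rho(\bx)$ be the distance from $\bx$ to $\F$. Denote by $\cT$ the class of bounded Lipschitz functions on $\R^d$ whose support is bounded away from $\F$.

\begin{Definition}[Regular variation]
A random vector $\bV$ is \emph{regularly varying on} $\R^d\setminus\F$ with index $\alpha_0>0$ if $G(t):=\Pr(\rho(\bV)>t)\in\RV_{-\alpha_0}$ and
\[
\lim_{t\to\infty}\E f_t(\bV)/G(t)=\nu_0(f)\quad\text{for all }f\in\cT,
\]
where $\nu_0$ is a Borel measure on $\R^d\setminus\F$ that is finite on sets bounded away from $\F$. We write $\bV\in\MRV(\alpha_0,\nu_0,\R^d\setminus\F)$.
\end{Definition}

This is the $\mathbb M$-convergence of \cite{LRR} with a fixed normalization. Ordinary MRV has $\F=\{0\}$, and HRV has $\F$ equal to the union of the axes. The values $\nu_0(f)$, $f\in\cT$, determine $\nu_0$. The definition gives directly
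\begin{equation}\label{homog}
\nu_0(f_2)=2^{-\alpha_0}\nu_0(f),\qquad \nu_0(\psi\circ\rho)=\Psi(\alpha_0).
\end{equation}

\subsection{The convolution logarithm}

Fix a probability density $g$ in the Schwartz class whose Fourier transform $\wh g$ vanishes outside the unit ball. One may take a multiple of $|g_0|^2$, where $\wh g_0$ is smooth and supported in the ball of radius $1/2$. Let $\bW$ have density $g$ and be independent of all other variables. Fix also a real Schwartz function $k$ with $\wh k=1$ on the unit ball, so that $g*k=g$. For a scale $R\ge1$ put $g_R=R^{-d}g(\cdot/R)$, $k_R=R^{-d}k(\cdot/R)$ and
\[
\kappa=\max(2\|k\|_1,\|\nabla k\|_1)\ge2,\qquad \tau(\bz)=\kappa\,(1\wedge\|\bz\|/R).
\]
Then $\|k_R(\cdot-\bz)-k_R\|_1\le\tau(\bz)$. We call $R$ \emph{admissible} for a random vector $\bX$ if $\E\tau(\bX)\le1/(8\kappa)$. In that case $\E\tau(\bX)$ and $\E\tau(\bX)^2$ are both at most $1/8$. By dominated convergence, all large $R$ are admissible for any given $\bX$.

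For a bounded measurable $F$ let $\Delta_{\bz}F=F(\cdot+\bz)-F$ and define the symmetric functions
\begin{equation}\label{hm}
h_m(\bz_1,\dots,\bz_m)=\E\,\Delta_{\bz_1}\cdots\Delta_{\bz_m}F(R\bW)=\sum_{I\subset\{1,\dots,m\}}(-1)^{m-|I|}\,\E F(R\bW+\bz_I),\qquad \bz_I=\sum_{i\in I}\bz_i .
\end{equation}
The dependence on $F$ and $R$ is suppressed. All our upper bounds come from the next lemma.

\begin{Lemma}\label{lem:h}
Let $|F|\le1$.
\begin{enumerate}[(a)]
\item $|h_m|\le\prod_{i}\tau(\bz_i)$.
\item $|h_m|\le\|\Delta_{\bz_l}F\|_\infty\prod_{i\ne l}\tau(\bz_i)$ for every $l$.
\item If all $2^m$ sums $\bz_I$ have distance at least $s$ from the support of $F$, then $h_m^2\le2^m\Pr(R\|\bW\|\ge s)\prod_i\tau(\bz_i)$.
\end{enumerate}
\end{Lemma}

\begin{proof}
The number $h_m$ is the integral of $F$ against $g_R*(\delta_{\bz_1}-\delta_0)*\dots*(\delta_{\bz_m}-\delta_0)$. Since $g_R=g_R*k_R^{*m}$, each factor $\delta_{\bz_i}-\delta_0$ may be replaced by $k_R(\cdot-\bz_i)-k_R$. This gives (a). The same argument for $\Delta_{\bz_l}F$ and the other $m-1$ factors gives (b). In (c), each term of the sum in \eqref{hm} is at most $\Pr(R\|\bW\|\ge s)$ in absolute value; multiply the resulting bound by the one in (a).
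\end{proof}

Part (c) is used in the following form. Let $\bX_1,\bX_2,\dots$ be independent copies of $\bX$, let $R\le\sqrt t$ be admissible for $\bX$, and fix $\delta>0$. Let $D$ be an event on which all sums $\bX_I$ have distance at least $\delta t/2$ from the support of $F$. Then $\E(h_m^2\ind_D)\le4^{-m}\Pr(\|\bW\|\ge\delta\sqrt t/2)$, where $h_m=h_m(\bX_1,\dots,\bX_m)$. As $\bW$ has all moments, the Cauchy--Schwarz inequality yields
\begin{equation}\label{far}
\E(|h_m|\ind_D)+\E(h_m^2\ind_D)\le C_{N,\delta}\,2^{-m}t^{-N}\quad\text{for every }N>0 .
\end{equation}

\begin{Definition}[Convolution logarithm]
If $R$ is admissible for $\bX$, put
\[
\Lambda_{\bX}(F)=\sum_{m=1}^\infty\frac{(-1)^{m+1}}{m}\,\E h_m(\bX_1,\dots,\bX_m).
\]
\end{Definition}

If $\mu$ is the law of $\bX$, then $\Lambda_{\bX}$ is the finite signed measure $\sum_{m}(-1)^{m+1}m^{-1}g_R*(\mu-\delta_0)^{*m}$. By Lemma~\ref{lem:h}(a), the $m$-th term has total variation at most $8^{-m}$. No infinite divisibility is required.

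\begin{Lemma}\label{lem:add}
Let $\bX$ be a finite sum of independent vectors $\bX^{(j)}$, and let $R$ be admissible for $\bX$ and for each $\bX^{(j)}$. Then $\Lambda_{\bX}=\sum_j\Lambda_{\bX^{(j)}}$.
\end{Lemma}

\begin{proof}
For $\|\bu\|\le1/R$ we have $|e^{i\bu\cdot\bz}-1|\le\tau(\bz)$, and so $|\wh\mu(\bu)-1|\le1/8$. Hence the Fourier transform of $\Lambda_{\bX}$ is $\wh g(R\bu)\,\mathrm{Log}\,\wh\mu(\bu)$ on this ball and zero elsewhere. The same holds for the laws $\mu_j$ of the summands. Both $\mathrm{Log}\,\wh\mu$ and $\sum_j\mathrm{Log}\,\wh\mu_j$ are continuous logarithms of $\wh\mu$ on the ball and vanish at the origin, so they are equal.
\end{proof}

\section{Identification of the hidden component in additive models}\label{sec:ident}

From now on $L_1,\dots,L_J$ are proper linear subspaces of $\R^d$ and $\F=L_1\cup\dots\cup L_J$.

\begin{Model}\label{modelA}
Let $\bZ=\bY+\bV$ with $\bY=\bY^{(1)}+\dots+\bY^{(J)}$, and put
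\[
G(t)=\Pr(\rho(\bV)>t),\qquad H(t)=\Pr(\|\bV\|>t),\qquad H_j(t)=\Pr(\|\bY^{(j)}\|>t).
\]
We require:
\begin{enumerate}
\item[(A1)] $\bY^{(1)},\dots,\bY^{(J)},\bV$ are independent, and $\bY^{(j)}$ takes values in $L_j$.
\item[(A2)] $\bV\in\MRV(\alpha_0,\nu_0,\R^d\setminus\F)$.
\item[(A3)] $H(t)^2=o(G(t))$ as $t\to\infty$.
\end{enumerate}
\end{Model}

Nothing is assumed about the laws of the $\bY^{(j)}$. We let $R_0$ be a scale that is admissible for $\bZ$, $\bV$ and all $\bY^{(j)}$; every $R\ge R_0$ is then admissible as well.

\begin{Example}\label{ex}\mbox{}
\begin{enumerate}[(a)]
\item The additive model of \cite{DF} is a special case in which $L_1,L_2$ are the axes of $\R^2$ and $H=O(G)$. Condition (A3) also admits asymptotically tail independent $\bV$. For a Gaussian copula with correlation $r\in(0,1)$ and Pareto($\alpha$) margins, $\alpha_0=2\alpha/(1+r)<2\alpha$.
\item Coordinate subspaces $L_j$ describe shocks confined to groups of institutions. Lines $L_j$ describe independent objects shared in fixed proportions, that is, a bipartite market as in \cite{KKR} with a deterministic graph.
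\item Let $\bV=(X,X)$ and let $X,Y_1,Y_2$ be independent Pareto variables with indices $\alpha_0,\alpha_1,\alpha_2$, where $\alpha_0>\alpha_1+\alpha_2+2$. Splitting according to whether $X>\epsilon t$ gives $\Pr(Z_1>tx,Z_2>ty)\sim(tx)^{-\alpha_1}(ty)^{-\alpha_2}$, so HRV sees only the noise. Subtracting the product of the margins does not help, because for large $t$
\[
\Pr(Z_1>t,Z_2>t)-\Pr(Z_1>t)\Pr(Z_2>t)=\mathrm{Cov}\bigl(\overline F_{Y_1}(t-X),\overline F_{Y_2}(t-X)\bigr)\ge C^{-1}t^{-\alpha_1-\alpha_2-2},
\]
which is still of larger order than $\Pr(X>t)$. For the inequality, write twice the covariance as the mean of a nonnegative product of differences, using an independent copy $X'$, and restrict to $X\le2$, $3\le X'\le4$.
\end{enumerate}
\end{Example}

\begin{Theorem}\label{thm:ident}
Let $\bZ=\bY+\bV$ follow Model~\ref{modelA}.
\begin{enumerate}[(a)]
\item For every $f\in\cT$, uniformly in $R\in[R_0,\sqrt t\,]$,
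\[
\lim_{t\to\infty}\frac{\Lambda_{\bZ}(f_t)}{G(t)}=\nu_0(f).
\]
\item Let $\bZ'=\bY'+\bV'$ also follow Model~\ref{modelA}, with the same subspaces and with characteristics $G',\alpha_0',\nu_0'$. If $\bZ'$ has the same law as $\bZ$, then $\alpha_0'=\alpha_0$, $G'(t)\sim G(t)$ and $\nu_0'=\nu_0$.
\end{enumerate}
\end{Theorem}

In words, the convolution logarithm of $\bZ$ always has the hidden regular variation of $\bV$, even when $\bZ$ does not. The proof rests on a non-asymptotic bound, which we need again in Section~\ref{sec:est}.

\begin{Proposition}\label{prop:bias}
Assume {\rm(A1)}. Let $f\in\cT$ and let $\delta\in(0,1]$ be such that $\rho\ge\delta$ on the support of $f$. For $R_0\le R\le\sqrt t$ and every $N>0$,
\begin{equation}\label{bias}
|\Lambda_{\bZ}(f_t)-\E f_t(\bV)|\le C\biggl[G\Bigl(\frac{\delta t}4\Bigr)\Bigl\{\frac Rt+\E\Bigl(1\wedge\frac{\|\bV\|}t\Bigr)\Bigr\}+\sum_{m\ge2}\frac m{8^{m}}H\Bigl(\frac{\delta t}{4m}\Bigr)^2+t^{-N}\biggr],
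\end{equation}
where $C$ does not depend on $t$, $R$ or the laws of $\bV$ and the $\bY^{(j)}$.
\end{Proposition}

\begin{proof}
We may assume $|f|\le1$. Put $F=f_t$. Then $\rho\ge\delta t$ on the support of $F$, and $\|\Delta_{\bz}F\|_\infty\le C(1\wedge\|\bz\|/t)$. By Lemma~\ref{lem:add}, $\Lambda_{\bZ}=\Lambda_{\bV}+\sum_j\Lambda_{\bY^{(j)}}$.

\textbf{Step 1.} Sums of copies of $\bY^{(j)}$ lie in $L_j\subset\F$. So \eqref{far} applies with $D$ the sure event, and $|\Lambda_{\bY^{(j)}}(F)|\le Ct^{-N}$.

\textbf{Step 2.} Consider the term of $\Lambda_{\bV}(F)$ with index $m\ge2$. Let $B_1$ be the event that at least two of $\bV_1,\dots,\bV_m$ have norm above $\delta t/(4m)$. We use Lemma~\ref{lem:h}(a) and bound the two corresponding factors $\tau$ by $\kappa$. This gives
\[
\E(|h_m|\ind_{B_1})\le\binom m2\kappa^2\,8^{-(m-2)}H\Bigl(\frac{\delta t}{4m}\Bigr)^2 .
\]
Let $B_2$ be the event that $\rho(\bV_i)>\delta t/4$ for some $i$. For each $i$ we use Lemma~\ref{lem:h}(b) with some $l\ne i$, which is possible since $m\ge2$, and bound $\tau(\bV_i)$ by $\kappa$. This gives
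\[
\E(|h_m|\ind_{B_2})\le m\kappa\,8^{-(m-2)}\,G(\delta t/4)\,\E\|\Delta_{\bV}F\|_\infty .
\]
Outside $B_1\cup B_2$, at most one $\bV_i$ has norm above $\delta t/(4m)$, and this one has $\rho(\bV_i)\le\delta t/4$. Since $\rho$ is $1$-Lipschitz, $\rho(\bV_I)\le\delta t/2$ for every $I$, and \eqref{far} applies. Summed over $m\ge2$ with weights $1/m$, these three bounds are within the right-hand side of \eqref{bias}.

\textbf{Step 3.} The first term of $\Lambda_{\bV}(F)$ is $\E F(\bV+R\bW)-\E F(R\bW)$, and $|\E F(R\bW)|\le Ct^{-N}$. If $\rho(\bV)\le\delta t/2$ and $R\|\bW\|<\delta t/2$, then $F(\bV+R\bW)=F(\bV)=0$. Therefore
\[
|F(\bV+R\bW)-F(\bV)|\le C\,\frac{R\|\bW\|}t\,\ind\{\rho(\bV)>\delta t/2\}+2\,\ind\{R\|\bW\|\ge\delta t/2\},
\]
and taking expectations completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ident}]
(a) By (A2) it is enough to show that the right-hand side of \eqref{bias} is $o(G(t))$. For the first term this follows from \eqref{potter}, $R/t\le t^{-1/2}$ and dominated convergence. For the last term take $N>\alpha_0$. By (A3), $H^2=\eta G$ with a bounded function $\eta$ that tends to zero. Hence by \eqref{potter} the series is at most
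\[
C\,G(t)\sum_{m\ge2}m^{1+\lambda}8^{-m}\,\eta\Bigl(\frac{\delta t}{4m}\Bigr)=o(G(t)).
\]

(b) Fix an $R$ that is admissible for all vectors in both models. Then $\Lambda_{\bZ}=\Lambda_{\bZ'}$. Part (a) with $f=\psi\circ\rho$ and \eqref{homog} give $\Psi(\alpha_0)G(t)\sim\Psi(\alpha_0')G'(t)$. Comparing indices gives $\alpha_0=\alpha_0'$, and therefore $G\sim G'$. Now (a) shows that $\nu_0(f)=\nu_0'(f)$ for every $f\in\cT$.
\end{proof}

\begin{Remark}\label{rem:sharp}
The theorem is sharp in two respects.
\begin{enumerate}[(1)]
\item In (A3) one cannot replace $o$ by $O$. Let $\bU,\bU'$ be independent bivariate vectors, each with i.i.d.\ Pareto coordinates, and let their indices differ. Each satisfies (A2) and $H^2=O(G)$, and in $\bU+\bU'$ either one may be declared to be the noise.
\item The tail of $\bV$ along $\F$ is not identified. If an independent vector with values in $L_1$ is added to $\bZ$, it can be counted as part of $\bY^{(1)}$ or as part of $\bV$. If this vector and $\bV$ are regularly varying on $\R^d\setminus\{0\}$ with tails of the same order, the two readings give different limit measures on $L_1$.
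\end{enumerate}
\end{Remark}

\section{Asymptotic behavior of estimators}\label{sec:est}

Let $\bZ_1,\dots,\bZ_n$, $n\ge2$, be independent copies of $\bZ$. We estimate the terms of $\Lambda_{\bZ}$ by $U$-statistics:
\[
\wh\Lambda_n(F)=\sum_{m=1}^{\lceil\log n\rceil}\frac{(-1)^{m+1}}m\,U_{n,m},\qquad U_{n,m}=\binom nm^{-1}\sum_{i_1<\dots<i_m}h_m(\bZ_{i_1},\dots,\bZ_{i_m}).
\]
The first term is a smoothed empirical mean, and the others remove the coincidences. The signed measure $\wh\Lambda_n$ does not involve the subspaces $L_j$. Its Fourier transform is $\wh g(R\bu)$ times a linear combination of elementary symmetric polynomials in the numbers $e^{i\bu\cdot\bZ_l}-1$, and takes $O(n\log n)$ operations per frequency. Since $\log8>2$, truncating the series has the effect
\begin{equation}\label{trunc}
|\E\wh\Lambda_n(F)-\Lambda_{\bZ}(F)|\le n^{-2}\|F\|_\infty .
\end{equation}

\subsection{Consistency and asymptotic normality}

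For $S\subset\{1,\dots,J\}$ put $L_S=\sum_{j\in S}L_j$, with $L_\emptyset=\{0\}$. For $f\in\cT$ let $\cJ(f)$ be the family of those $S$ for which $L_S$ has distance zero from the support of $f$. These are the groups of noise terms that can jointly imitate a systemic loss. The next theorem says that removing their effect adds no variance to first order.

\begin{Theorem}\label{thm:linear}
Assume {\rm(A1)} and let $f\in\cT$. Let $\pi$ be positive, bounded, non-increasing and regularly varying, with
\[
H(t)+\sum_{S\in\cJ(f)}\prod_{j\in S}H_j(t)\le\pi(t)\quad\text{for }t>0;
\]
a constant function is allowed. Then for $R_0\le R\le\sqrt t$ we have $\E f_t(\bZ)^2\le C\pi(t)$ and
\[
\wh\Lambda_n(f_t)-\E\wh\Lambda_n(f_t)=\frac1n\sum_{i=1}^n\{f_t(\bZ_i)-\E f_t(\bZ)\}+\varepsilon_n,\qquad
\E\varepsilon_n^2\le C\,\frac{\pi(t)}n\Bigl\{\frac Rt+\E\Bigl(1\wedge\frac{\|\bZ\|}t\Bigr)+\frac1n\Bigr\}.
\]
The constant $C$ does not depend on $n,t,R$. It depends on the laws in the model only through $\pi(1)$ and the constants in \eqref{potter}.
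\end{Theorem}

\begin{proof}
Assume $|f|\le1$, and put $F=f_t$ and $h_m=h_m(\bZ_1,\dots,\bZ_m)$.

\textbf{Step 1.} We show that
\begin{equation}\label{moments}
\E|h_m|+\E h_m^2\le C\,2^{-m}\pi(t),\qquad \Pr(F(\bZ)\ne0)\le C\pi(t).
\end{equation}
Let $\delta\in(0,1]$ be at most the distance between the support of $f$ and every $L_S$ with $S\notin\cJ(f)$. Put $s=\delta t/\{2m(J+1)\}$ and $S^*=\{j:\max_{i\le m}\|\bY^{(j)}_i\|>s\}$. Let $B$ be the event that $\max_{i\le m}\|\bV_i\|>s$ or $S^*\in\cJ(f)$.

Outside $B$, every $\bZ_I$ is within $\delta t/2$ of $L_{S^*}$, and so has distance at least $\delta t/2$ from the support of $F$. Thus \eqref{far} applies. Moreover $t^{-N}\le C\pi(t)$ for $N\ge\lambda$, by \eqref{potter} with $c=t$.

The event $B$ is covered by the $m$ events $\{\|\bV_i\|>s\}$ and, for each $S\in\cJ(f)$, by at most $m^J$ events $\bigcap_{j\in S}\{\|\bY^{(j)}_{i_j}\|>s\}$ of probability $\prod_{j\in S}H_j(s)$. Each of these events involves at most $J$ observations. In Lemma~\ref{lem:h}(a) we bound their factors $\tau$ by $\kappa$; the other factors are independent of the event. Hence
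\[
\E(|h_m|^r\ind_B)\le(8\kappa^2m)^J\,8^{-m}\pi(s)\le Cm^{J+\lambda}8^{-m}\pi(t)\quad\text{for }r=1,2.
\]
This proves the first part of \eqref{moments}. For $m=1$ we have $F(\bZ_1)=0$ outside $B$ and $\Pr(B)\le\pi(s)$, which proves the second.

\textbf{Step 2.} Since $f$ is Lipschitz and $F(0)=0$, we have $\|h_1-F\|_\infty\le CR/t$. With \eqref{moments} this gives
\[
\Var\Bigl(U_{n,1}-\frac1n\sum_iF(\bZ_i)\Bigr)\le\frac1n\|h_1-F\|_\infty\,\E|h_1(\bZ)-F(\bZ)|\le C\,\frac{\pi(t)}n\,\frac Rt .
\]

\textbf{Step 3.} Let $m\ge2$ and $h_{m,1}(\bz)=\E h_m(\bz,\bZ_2,\dots,\bZ_m)$. Two independent uniform $m$-subsets of $\{1,\dots,n\}$ intersect with probability at most $m^2/n$, and share two or more elements with probability at most $m^4/n^2$. Sorting covariances by the size of the intersection, as in Hoeffding \cite{Hoeffding}, we get
\[
\Var(U_{n,m})\le\frac{m^2}n\,\E h_{m,1}(\bZ)^2+\frac{m^4}{n^2}\,\E h_m^2 .
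\]
Lemma~\ref{lem:h}(b) with $l=2$ gives $\|h_{m,1}\|_\infty\le C\,\E(1\wedge\|\bZ\|/t)$. Also $\E h_{m,1}(\bZ)^2\le\|h_{m,1}\|_\infty\E|h_m|$. By \eqref{moments},
\[
\Var(U_{n,m})\le Cm^42^{-m}\,\frac{\pi(t)}n\Bigl\{\E\Bigl(1\wedge\frac{\|\bZ\|}t\Bigr)+\frac1n\Bigr\}.
\]
Adding the standard deviations over $m$ finishes the proof.
\end{proof}

\begin{Corollary}\label{cor:cons}
Let $\bZ$ follow Model~\ref{modelA}, and let $f$ and $\pi$ be as in Theorem~\ref{thm:linear}. Let $t=t_n\to\infty$, and let $R=R_n\in[R_0,\sqrt{t_n}\,]$ for large $n$.
\begin{enumerate}[(a)]
\item If $nG(t)^2/\pi(t)\to\infty$, then $\wh\Lambda_n(f_t)/G(t)\to\nu_0(f)$ in probability. If also $\nu_0(f)>0$, then
\begin{equation}\label{alphahat}
\log_2\frac{\wh\Lambda_n(f_t)}{\wh\Lambda_n(f_{2t})}\to\alpha_0\quad\text{in probability.}
\end{equation}
In particular, any choice with $\log t_n=o(\log n)$ and $R_n=\sqrt{t_n}$ works for every instance of Model~\ref{modelA}.
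\item If $\pi(t)=O(\E f_t(\bZ)^2)$ and $n\pi(t)\to\infty$, then
\[
\frac{n\{\wh\Lambda_n(f_t)-\Lambda_{\bZ}(f_t)\}}{\{\sum_{i=1}^nf_t(\bZ_i)^2\}^{1/2}}\stackrel{d}{\to}N(0,1).
\]
The centering may be replaced by $\E f_t(\bV)$ if the right-hand side of \eqref{bias} is $o(\sqrt{\pi(t)/n})$.
\end{enumerate}
\end{Corollary}

\begin{proof}
(a) The variance of $\wh\Lambda_n(f_t)$ is $O(\pi(t)/n)=o(G(t)^2)$. As $\pi\ge H\ge G$, we have $nG(t)\to\infty$, so the error \eqref{trunc} is $o(G(t))$. Now apply Theorem~\ref{thm:ident}(a). For \eqref{alphahat} use also the function $f_2$, for which $\cJ(f_2)=\cJ(f)$, and \eqref{homog}. For the last sentence take $\pi$ constant.

(b) Put $\sigma^2=\E f_t(\bZ)^2$. Both $\varepsilon_n$ and the error \eqref{trunc} are $o_P(\sigma/\sqrt n)$. Further, $\{\E f_t(\bZ)\}^2\le\sigma^2\Pr(f_t(\bZ)\ne0)=o(\sigma^2)$. The summands are bounded and $n\sigma^2\to\infty$, so Lindeberg's theorem applies, and $\sum_if_t(\bZ_i)^2/(n\sigma^2)\to1$ in probability by Chebyshev's inequality.
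\end{proof}

\begin{Remark}
Consider the nonnegative bivariate model with $\overline F_{Y_j}\in\RV_{-\alpha_j}$, $\alpha_j>0$, and a tail dependent $\bV$ that is regularly varying on $\R^2\setminus\{0\}$. There the first condition of (b) holds with $\pi=H+H_1H_2$ whenever $\nu_0(f^2)>0$. Indeed, $|f|$ is bounded below near a small ball in the open quadrant with positive $\nu_0$-measure, and it suffices that one of $\bV/t$ and $\bY/t$ falls in this ball while the other is small. The standard error can thus be read off from the observed joint exceedances.
\end{Remark}

\subsection{Optimal rates for additive models}\label{sec:minimax}

Fix $\alpha_1,\dots,\alpha_J>0$, $1<\ua<\oa$, $\beta\in(0,1]$ and $K\ge1$. Fix also a function $\zeta:\R^d\setminus\{0\}\to[0,1]$ that depends only on $\bx/\|\bx\|$, is Lipschitz on the unit sphere, and vanishes near $\F$ on that sphere. It selects the directions in which we look for systemic losses. Put $f^\circ(\bx)=\zeta(\bx)\psi(\|\bx\|)$, so that $f^\circ\in\cT$, and
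\[
a=\min\Bigl\{\sum_{j\in S}\alpha_j:\ S\in\cJ(f^\circ)\Bigr\}.
\]
We assume that the minimum is attained at some $S$ for which $L_S$ meets the interior of $\{\zeta=1\}$. If the $L_j$ are the $d$ axes, $\zeta$ vanishes near the coordinate hyperplanes and $\{\zeta=1\}$ has interior points, then this holds and $a=\alpha_1+\dots+\alpha_d$.

\begin{Model}\label{modelB}
The class $\cP$ consists of the models that satisfy (A1) and have the following property. There are $\alpha_0\in[\ua,\oa]$ and a measure $\mu_0$ on $\R^d\setminus\{0\}$, homogeneous of order $-\alpha_0$, such that for all $t>0$:
\begin{enumerate}
\item[(B1)] $H(t)\le Kt^{-\alpha_0}$ and $H_j(t)\le Kt^{-\alpha_j}$ for $j=1,\dots,J$.
\item[(B2)] $|t^{\alpha_0}\E f_t(\bV)-\mu_0(f)|\le Kt^{-\beta}$ for every $1$-Lipschitz $f$ with $|f|\le1$ that vanishes on the unit ball.
\item[(B3)] $\mu_0(f^\circ)\ge1/K$.
\end{enumerate}
\end{Model}

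These conditions imply (A2) and (A3), with $\nu_0$ proportional to $\mu_0$ on $\R^d\setminus\F$. They also give $\mu_0(\|\bx\|>1)\le K$. The range $\beta\le1$ is natural: a constant can be moved between $\bY$ and $\bV$, and this changes tail probabilities by a relative amount of order $1/t$.

By (B1) there is a scale $R$ that is admissible for $\bZ$, $\bV$ and all $\bY^{(j)}$ throughout $\cP$, and we fix it. Put
\[
t_n=n^{1/\{2\beta+\oa+(\oa-a)_+\}},\qquad r_n=t_n^{-\beta},
\]
in agreement with \eqref{rate}. Let $\wh\alpha_n$ be the left-hand side of \eqref{alphahat} with $f=f^\circ$ and $t=t_n$, projected onto $[\ua,\oa]$. If the numerator or the denominator is not positive, put $\wh\alpha_n=\oa$.

\begin{Theorem}\label{thm:minimax}
Let $K$ be sufficiently large. There is a constant $C$ such that, for all large $n$,
\[
C^{-1}r_n^2\le\inf_{\wt\alpha_n}\sup_{\cP}\E(\wt\alpha_n-\alpha_0)^2\le\sup_{\cP}\E(\wh\alpha_n-\alpha_0)^2\le Cr_n^2,
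\]
where the infimum is over all estimators based on $\bZ_1,\dots,\bZ_n$. The lower bound already holds on a subclass in which the law of the noise is fixed.
\end{Theorem}

For $\oa\le a$ we obtain the rate of Hall and Welsh \cite{HW}, as if $\bV$ were observed. For $\oa>a$ the rate is slower but remains polynomial. In neither case is the minimax rate affected by ignorance of the noise distribution. We prepare the proof with two auxiliary results.

\begin{Proposition}\label{prop:upper}
If $f\in\cT$ and $\cJ(f)\subset\cJ(f^\circ)$, then for all large $n$
\[
\sup_{\cP}\E\bigl|t_n^{\alpha_0}\wh\Lambda_n(f_{t_n})-\mu_0(f)\bigr|^2\le Cr_n^2 .
\]
\end{Proposition}

\begin{proof}
Write $t=t_n$. By (B1) and $\alpha_0\ge\ua>1$, the mean $\E\|\bV\|$ is bounded on $\cP$. So the right-hand side of \eqref{bias} with $N=\oa+1$ is at most $Ct^{-\alpha_0-1}$. Together with (B2) and \eqref{trunc}, the bias is at most $C(t^{-1}+t^{-\beta}+t^{\oa}n^{-2})\le Cr_n$. Theorem~\ref{thm:linear} applies with $\pi(t)=C(1\wedge t^{-(\alpha_0\wedge a)})$ and with constants that are uniform on $\cP$. Hence the variance is at most
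\[
Ct^{2\alpha_0-(\alpha_0\wedge a)}/n\le Ct^{\oa+(\oa-a)_+}/n=Cr_n^2 .\qedhere
\]
\end{proof}

\begin{Lemma}\label{lem:lower}
Let $K$ be sufficiently large. There is a $\gamma\in(0,1]$ such that, for all large $n$, the class $\cP$ contains two models with indices $\oa$ and $\oa-\gamma r_n$ and with the following properties. They have the same noise, which does not depend on $n$. Every test between them based on $\bZ_1,\dots,\bZ_n$ errs with probability at least $1/4$ under one of them.
\end{Lemma}

\begin{proof}
\textbf{Step 1.} We construct the models. Choose a minimizing $S$ and a point $\bx^*=\sum_{j\in S}\be_j$, $\be_j\in L_j$, in the interior of $\{\zeta=1\}$. The $\be_j$ are linearly independent. Otherwise $\bx^*\in L_{S'}$ for a proper subset $S'$ of $S$, so that $S'\in\cJ(f^\circ)$, contrary to minimality. Use the $\be_j$ as a basis to identify their span with $\R^S$. Let $\bTheta$ be uniform on $[1,1+\eta]^S$, where $\eta\in(0,1]$ is so small that $\zeta(\bTheta)=1$.

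For $j\in S$ let $\bY^{(j)}=\xi_j\be_j$, where $\xi_j$ has density $\phi_j(y)=\alpha_j(1+y)^{-\alpha_j-1}$, $y>0$. Put $\bY^{(j)}=0$ for $j\notin S$. Thus $\bY$ has the product density $\phi=\bigotimes_{j\in S}\phi_j$. Write $t=t_n$ and $\epsilon=\gamma r_n$. Let $\bV=X\bTheta$ with $X$ independent of $\bTheta$. In both models $X=0$ with probability $1/2$, and for $x\ge1$
\[
{\Pr}_0(X>x)=\tfrac12x^{-\oa},\qquad {\Pr}_1(X>x)=\tfrac12x^{-\oa}(1\vee x/t)^{\epsilon}.
\]

\textbf{Step 2.} We check that both models are in $\cP$. Take $(\alpha_0,c)=(\oa,1/2)$ in the first and $(\alpha_0,c)=(\oa-\epsilon,t^{-\epsilon}/2)$ in the second, and note that $t^{-\epsilon}\to1$. In both cases
\begin{equation}\label{hall}
|x^{\alpha_0}\Pr(X>x)-c|\le x^{-\beta}/\beta\quad\text{for all }x>0 .
\end{equation}
For $x<1$ this holds since both terms lie in $[0,1]$. For $x\ge1$ the left-hand side vanishes, except in the second model for $x\le t$, where it equals $(x^{-\epsilon}-t^{-\epsilon})/2\le\epsilon\log(t/x)\le\epsilon(t/x)^\beta/\beta$. Define $\mu_0(f)=c\,\E\int_0^\infty f(u\bTheta)\alpha_0u^{-\alpha_0-1}\dd u$. For $f$ as in (B2) and $s>0$, integration by parts gives
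\[
s^{\alpha_0}\E f_s(\bV)-\mu_0(f)=\E\int_{1/\|\bTheta\|}^\infty\bigl\{s^{\alpha_0}\Pr(X>su)-cu^{-\alpha_0}\bigr\}\frac{\mathrm d}{\mathrm du}f(u\bTheta)\dd u .
\]
The derivative is bounded by $\|\bTheta\|\le C$ and $\alpha_0\ge\ua>1$, so \eqref{hall} bounds this by $Cs^{-\beta}$. Hence (B2) holds for large $K$. So do (B1) and (B3), because $\Pr(X>x)\le x^{-\alpha_0}$, $\zeta(\bTheta)=1$ and $c\to1/2$.

\textbf{Step 3.} Let $P_0,P_1$ be the two laws of $\bZ$. We show that their chi-square divergence satisfies
\begin{equation}\label{chi}
\chi^2(P_1,P_0)\le C\epsilon^2\,t^{-\oa-(\oa-a)_+},
\end{equation}
with $C$ independent of $\gamma$. The two laws of $X$ agree on $[0,t]$. On $(t,\infty)$ their densities satisfy $q_1/q_0=(1-\epsilon/\oa)(x/t)^\epsilon$. So for $\epsilon\le\oa/8$,
\begin{equation}\label{lr}
|q_1(x)-q_0(x)|\le C\epsilon\,(x/t)^{\oa/4}q_0(x),\qquad q_0(x)=\tfrac12\oa\,x^{-\oa-1}.
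\end{equation}
Their chi-square divergence is therefore at most $C\epsilon^2t^{-\oa}$. Passing from $X$ to $\bZ$ applies the same Markov kernel in both models and cannot increase the divergence. This proves \eqref{chi} if $\oa\le a$.

Let $\oa>a$, and write $\|v\|_\phi^2=\int_{(0,\infty)^S}v^2/\phi$. Given $X=x\ge1$, the vector $\bZ$ has density $\phi^{(x)}=\bigotimes_j(u_x*\phi_j)$, where $u_x$ is the uniform density on $[x,(1+\eta)x]$. For $0<y\le4x$ we have $u_x*\phi_j(y)\le1/(\eta x)\le Cx^{\alpha_j}\phi_j(y)$. For $y>4x$ we have $u_x*\phi_j(y)\le\phi_j(y/2)\le C\phi_j(y)$. Thus $\phi^{(x)}\le Cx^a\phi$, and so $\|\phi^{(x)}\|_\phi^2\le Cx^a$. The density of $P_0$ is at least $\phi/2$. Minkowski's inequality and \eqref{lr} now give
\[
\chi^2(P_1,P_0)^{1/2}\le\sqrt2\,\Bigl\|\int_t^\infty(q_1-q_0)(x)\,\phi^{(x)}\dd x\Bigr\|_\phi\le C\epsilon\int_t^\infty(x/t)^{\oa/4}x^{a/2-\oa-1}\dd x\le C\epsilon\,t^{a/2-\oa},
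\]
which is \eqref{chi}.

By the choice of $t_n$, \eqref{chi} says that $n\chi^2(P_1,P_0)\le C\gamma^2$. The divergence between the laws of the samples is $\{1+\chi^2(P_1,P_0)\}^n-1\le e^{C\gamma^2}-1$, which is at most $1$ for small $\gamma$. Their total variation distance is then at most $1/2$, so the two error probabilities of any test add up to at least $1/2$; see \cite[Chapter 2]{Tsybakov}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Write $t=t_n$ and apply Proposition~\ref{prop:upper} to $f^\circ$ and $f^\circ_2$. It shows that $t^{\alpha_0}\wh\Lambda_n(f^\circ_t)$ and $(2t)^{\alpha_0}\wh\Lambda_n(f^\circ_{2t})$ both estimate $\mu_0(f^\circ)\ge1/K$ with mean squared error at most $Cr_n^2$. Before projection, $\wh\alpha_n-\alpha_0$ is the binary logarithm of their ratio. If both errors are below $1/(2K)$, then $|\wh\alpha_n-\alpha_0|$ is at most a constant times the sum of the errors. The complementary event has probability at most $Cr_n^2$, and on it $|\wh\alpha_n-\alpha_0|\le\oa$. This proves the upper bound.

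Any estimator defines a test between the models of Lemma~\ref{lem:lower} by choosing the closer index. Under one of the models its error is therefore at least $\gamma r_n/2$ with probability at least $1/4$. This proves the lower bound.
\end{proof}

\subsection{Optimal rates for one-factor models}

The simplest systemic loss is a common term,
\begin{equation}\label{onefactor}
Z_j=X+Y_j,\qquad j=1,\dots,d,
\end{equation}
with independent $X\ge0$ and $Y_1,\dots,Y_d$. This is also the model of repeated measurements, here with errors that may have much heavier tails than the signal. To imitate a large $X$, the $Y_j$ must now be large and nearly equal, which is harder when they have densities.

Let the $L_j$ be the axes. Let $\zeta$ vanish near the coordinate hyperplanes and equal one near $\bone=(1,\dots,1)$, so that $a=\alpha_1+\dots+\alpha_d$. Denote by $\cP_1$ the models in $\cP$ of the form \eqref{onefactor} in which each $Y_j$ has a density bounded by $K(1+|y|)^{-\alpha_j-1}$.

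\begin{Theorem}\label{thm:factor}
Let $K$ be sufficiently large and put $a'=\alpha_1+\dots+\alpha_d+d-1$. Then, as $n\to\infty$,
\[
\inf_{\wt\alpha_n}\sup_{\cP_1}\E(\wt\alpha_n-\alpha_0)^2\asymp n^{-2\beta/\{2\beta+\oa+(\oa-a')_+\}} .
\]
\end{Theorem}

\begin{proof}
In this proof $t=t_n$ and $r_n$ are defined with $a'$ in place of $a$. We use the function
\[
F^{(t)}(\bx)=\psi(x_1/t)\,\ind\{\max\nolimits_j|x_j-x_1|\le R\}.
\]
For $t\ge4R$, all coordinates are at least $3t/4$ on its support.

\textbf{Step 1.} We bound the bias. Steps 1 and 2 in the proof of Proposition~\ref{prop:bias} use only three facts: $|F|\le1$, $\rho\ge\delta t$ on the support of $F$, and $\|\Delta_{\bV}F\|_\infty\le C(1\wedge\|\bV\|/t)$. They hold for $F=F^{(t)}$ with $\delta=1/2$, because the indicator is invariant under shifts by $\bV=X\bone$. Put $c_W=\Pr(\max_j|W_j-W_1|\le1)$, which is positive since $g$ is real analytic. We have
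\[
|\psi((X+RW_1)/t)-\psi(X/t)|\le(R\|\bW\|/t)\,\ind\{X>t/2\}+\ind\{R\|\bW\|\ge t/2\},
\]
so the first term of $\Lambda_{\bV}(F)$ equals $c_W\E\psi(X/t)+O(t^{-\alpha_0-1})$. By (B1) and (B2), uniformly on $\cP_1$,
\[
t^{\alpha_0}\Lambda_{\bZ}(F^{(t)})=c_W\int\psi(x_1)\,\mu_0(\mathrm d\bx)+O(t^{-\beta}).
\]
As $\mu_0$ is carried by the ray through $\bone$, the integral equals $d^{-\alpha_0/2}\mu_0(f^\circ)$ and is bounded away from zero.

\textbf{Step 2.} We bound the variance. By Lemma~\ref{lem:h}(a) and \eqref{hm},
\[
\E h_m^2\le\sum_I\E\Bigl\{F(R\bW+\bZ_I)\prod_{i\le m}\tau(\bZ_i)\Bigr\}.
\]
Fix $I$. The event that $R\|\bW\|>t/8$ or $\max_iX_i>t/(8m)$ contributes at most $Cm^{1+\oa}8^{-m}t^{-\alpha_0}$. Outside this event, $F(R\bW+\bZ_I)\ne0$ requires for each coordinate $j$ an index $i_j\in I$ with $Y_{i_j,j}\ge t/(2m)$. There are at most $m^d$ choices of these indices.

For one such choice, bound the factors $\tau(\bZ_{i_j})$ by $\kappa$ and condition on all underlying variables except $Y_{i_2,2},\dots,Y_{i_d,d}$. The indicator in $F$ confines each of these $d-1$ variables to a given interval of length $2R$, and above $t/(2m)$ the density of $Y_{i_j,j}$ is at most $K(2m/t)^{\alpha_j+1}$. The event $\{Y_{i_1,1}\ge t/(2m)\}$ has probability at most $K(2m/t)^{\alpha_1}$ and is independent of the remaining factors $\tau$. The choice therefore contributes at most $C8^{-m}(m/t)^{a'}$. Summing over the choices and over the $2^m$ sets $I$, we get
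\[
\E h_m^2\le C\,2^{-m}(t^{-\alpha_0}+t^{-a'}).
\]
Since $\Var(U_{n,m})\le m^2\E h_m^2/n$, the variance of $t^{\alpha_0}\wh\Lambda_n(F^{(t)})$ is at most $Cr_n^2$. Steps 1 and 2 also hold at $2t$. With \eqref{trunc}, the upper bound follows as in the proof of Theorem~\ref{thm:minimax}, now for the projection of $\log_2\{\wh\Lambda_n(F^{(t)})/\wh\Lambda_n(F^{(2t)})\}$.

\textbf{Step 3.} For the lower bound use the models of Lemma~\ref{lem:lower}, with the unit vectors as $\be_j$ and with $\bTheta=\bone$. They belong to $\cP_1$. Only \eqref{chi}, with $a'$ in place of $a$ and for $\oa>a'$, needs a new proof. Let $1\le s\le x\le x'\le2s$. The ratio $\phi_j(y-x)/\phi_j(y)$ decreases in $y>x$, so
\[
\int_{x'}^\infty\frac{\phi_j(y-x)\,\phi_j(y-x')}{\phi_j(y)}\dd y\le\Bigl(\frac{1+x'}{1+x'-x}\Bigr)^{\alpha_j+1}.
\]
Multiplying over $j$ and integrating, we find
\[
\Bigl\|\int_s^{2s}\phi(\cdot-x\bone)\dd x\Bigr\|_\phi^2\le\int_s^{2s}\!\!\int_s^{2s}\Bigl(\frac{3s}{1+|x-x'|}\Bigr)^{a+d}\dd x\dd x'\le Cs^{a+d+1}=Cs^{a'+2}.
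\]
Split $(t,\infty)$ into the intervals $(s,2s]$ with $s=2^lt$, $l\ge0$. By \eqref{lr} and the triangle inequality,
\[
\chi^2(P_1,P_0)^{1/2}\le C\epsilon\sum_{l\ge0}2^{l\oa/4}(2^lt)^{a'/2-\oa}\le C\epsilon\,t^{a'/2-\oa}.
\]
The testing argument is unchanged.
\end{proof}

\subsection{Estimation of risk measures}

We return to the setting of Section~\ref{sec:minimax}. Let $\ell_1,\ell_2:\R^d\to[0,\infty)$ be Lipschitz, positively homogeneous of degree one, and strictly positive on the support of $\zeta$ in $\R^d\setminus\{0\}$. The quantity to be estimated is
\[
\theta(p)=\E\bigl\{\ell_1(\bV)\mid\ell_2(\bV)>\VaR_{1-p}(\ell_2(\bV))\bigr\}.
\]
For $\bV\in[0,\infty)^2$ and $\zeta$ supported in the open quadrant, take $\ell_1(\bx)=(x_1)_+$ and let $\ell_2(\bx)$ be the positive part of $x_2$, $x_1+x_2$, $\min(x_1,x_2)$ or $\max(x_1,x_2)$. This gives the measures $\MES$, $\MES^+$, $\MES^{\min}$ and $\MES^{\max}$ of the systemic component.

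In general $\theta(p)$ depends on the tail of $\bV$ along $\F$, which is not identified by Remark~\ref{rem:sharp}(2). We therefore work on the class $\cP_0$ of those models in $\cP$ whose measure $\mu_0$ is carried by $\{\zeta=1\}$. Put $f'=\zeta\,\psi(\ell_2)$ and $f''=f'\ell_1/\ell_2$, with $f''=0$ where $f'=0$. Both functions satisfy the assumptions of Proposition~\ref{prop:upper}. With $t=t_n$ we extrapolate in the manner of Weissman \cite{Weissman}:
\[
\wh\theta_n(p)=\frac{\wh\alpha_n}{\wh\alpha_n-1}\;\frac{\wh\Lambda_n(f''_t)}{\wh\Lambda_n(f'_t)}\;t\,\biggl\{\frac{\wh\Lambda_n(f'_t)}{\Psi(\wh\alpha_n)\,p}\biggr\}^{1/\wh\alpha_n},
\]
and we put $\wh\theta_n(p)=0$ if $\wh\Lambda_n(f'_t)\le0$.

\begin{Theorem}\label{thm:mes}
Let $K$ be sufficiently large and let $p_n\to0$. There are estimators $\wt\theta_n$ such that
\[
\sup_{\cP_0}\Pr\bigl(|\wt\theta_n/\theta(p_n)-1|>\epsilon\bigr)\to0\quad\text{for every }\epsilon>0
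\]
if and only if $r_n\log(1/p_n)\to0$. In that case one may take $\wt\theta_n=\wh\theta_n(p_n)$.
\end{Theorem}

In particular, every level $p_n=n^{-c}$, $c>0$, is within reach, however large $\oa$ is compared with the noise indices.

\begin{proof}
\textbf{Step 1.} We find the behavior of $\theta(p)$. Put $c_*=\mu_0(\ell_2>1)$ and $b_*=\mu_0(f'')/\mu_0(f')$. Both are bounded away from zero and infinity on $\cP_0$, because $\ell_1$ and $\ell_2$ are comparable to the norm on the support of $\zeta$. By homogeneity, under $\mu_0/c_*$ restricted to $\{\ell_2>1\}$ the variable $\ell_2$ is Pareto($\alpha_0$) and independent of $\ell_1/\ell_2$, and $b_*$ is the mean of this ratio. In particular $\mu_0(f')=c_*\Psi(\alpha_0)$.

Put $s=(c_*/p)^{1/\alpha_0}$. For each $u>0$, uniformly on $\cP_0$ as $p\downarrow0$,
\[
\frac{\Pr(\ell_2(\bV)>us)}p=u^{-\alpha_0}+o(1),\qquad
\frac{\E[\ell_1(\bV)\,\ind\{\ell_2(\bV)>us\}]}{ps}=\frac{\alpha_0b_*}{\alpha_0-1}\,u^{1-\alpha_0}+o(1).
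\]
To see this, bound $\ind\{\ell_2>u\}$ above and below by Lipschitz functions of $\ell_2$, replace $\ell_1$ by $\ell_1\wedge M$, and apply (B2). The first approximation error is uniformly small by the explicit form of the limits. The truncation error is at most $CM^{1-\ua}$ by (B1). The first relation gives $\VaR_{1-p}(\ell_2(\bV))/s\to1$. Monotonicity in $u$ then yields, uniformly on $\cP_0$,
\begin{equation}\label{theta}
\theta(p)\sim\frac{\alpha_0}{\alpha_0-1}\,b_*\,(c_*/p)^{1/\alpha_0}.
\end{equation}

\textbf{Step 2.} By Proposition~\ref{prop:upper} and Theorem~\ref{thm:minimax}, the quantities $\wh\alpha_n$, $\wh\Lambda_n(f''_t)/\wh\Lambda_n(f'_t)$ and $\wh\Lambda_n(f'_t)/\Psi(\wh\alpha_n)$ estimate $\alpha_0$, $b_*$ and $c_*t^{-\alpha_0}$ with relative errors $O_P(r_n)$, uniformly on $\cP_0$. Hence by \eqref{theta},
\[
\log\frac{\wh\theta_n(p_n)}{\theta(p_n)}=\Bigl(\frac1{\wh\alpha_n}-\frac1{\alpha_0}\Bigr)\log\frac{c_*t^{-\alpha_0}}{p_n}+o_P(1)=O_P\bigl(r_n\log n+r_n\log(1/p_n)\bigr)+o_P(1).
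\]
As $r_n\log n\to0$, the condition is sufficient.

\textbf{Step 3.} The two models of Lemma~\ref{lem:lower} belong to $\cP_0$. In both of them $c_*=c\,\E\ell_2(\bTheta)^{\alpha_0}$ and $b_*=\E\{\ell_1(\bTheta)\ell_2(\bTheta)^{\alpha_0-1}\}/\E\ell_2(\bTheta)^{\alpha_0}$, so these constants have the same limits under the two models. By \eqref{theta}, the two risk measures satisfy
\[
\log\frac{\theta_1(p_n)}{\theta_0(p_n)}\ge\frac{\gamma}{\oa^{\,2}}\,r_n\log(1/p_n)+o(1).
\]
If $r_n\log(1/p_n)$ stays away from zero along a subsequence, a uniformly consistent estimator would give tests whose error probabilities both tend to zero along it. This contradicts Lemma~\ref{lem:lower}.
\end{proof}

\section{Conclusion}\label{sec:concl}

A systemic component that is invisible to both multivariate and hidden regular variation still determines the tail of the convolution logarithm of the data away from the noise subspaces. Under Model~\ref{modelA} this identifies its tail in that region, with no assumption on the laws of the noise terms. Under Model~\ref{modelB} the resulting estimator of the tail index is minimax rate optimal, and the familiar condition $\alpha_0<\alpha_1+\alpha_2$ turns out to locate the change in the rate. When the limit measure stays away from the noise, the same rate decides how far the systemic MES can be extrapolated.

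Several questions remain. Our rate-optimal thresholds use $\beta$, $\oa$ and $a$, and we have not studied a data-driven choice. We have also not treated second order exponents $\beta>1$. Finally, the noise subspaces are fixed here. In the random bipartite markets of \cite{KKR} a single object can load on several directions, and a different argument would be needed.

\begin{thebibliography}{99}

\bibitem{BGT} N.H. Bingham, C.M. Goldie, and J.L. Teugels. \emph{Regular Variation}. Cambridge University Press, Cambridge, 1989.

\bibitem{BB} A. Boulin and A. B\"ucher. Dimension reduction in multivariate extremes via latent linear factor models. Preprint, arXiv:2602.23143, 2026.

\bibitem{BG} B. Buchmann and R. Gr\"ubel. Decompounding: an estimation problem for Poisson random sums. \emph{Ann. Statist.}, 31:1054--1074, 2003.

\bibitem{CEHZ} J.-J. Cai, J.H.J. Einmahl, L. de Haan, and C. Zhou. Estimation of the marginal expected shortfall: the mean when a related variable is extreme. \emph{J. Roy. Statist. Soc. Ser. B}, 77:417--442, 2015.

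\bibitem{CM} J.-J. Cai and E. Musta. Estimation of the marginal expected shortfall under asymptotic independence. \emph{Scand. J. Stat.}, 47:56--83, 2020.

\bibitem{CNW} J. Chover, P. Ney, and S. Wainger. Functions of probability measures. \emph{J. Analyse Math.}, 26:255--302, 1973.

\bibitem{DF} B. Das and V. Fasen-Hartmann. Hidden regular variation, copula models, and the limit behavior of conditional excess risk measures. Preprint, arXiv:1802.01936, 2018.

\bibitem{DF2018} B. Das and V. Fasen-Hartmann. Risk contagion under regular variation and asymptotic tail independence. \emph{J. Multivariate Anal.}, 165:194--215, 2018.

\bibitem{DF2023} B. Das and V. Fasen-Hartmann. Aggregating heavy-tailed random vectors: from finite sums to L\'evy processes. Preprint, arXiv:2301.10423, 2023.

\bibitem{DR} B. Das and S.I. Resnick. Models with hidden regular variation: generation and detection. \emph{Stochastic Systems}, 5:195--238, 2015.

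\bibitem{EGV} P. Embrechts, C.M. Goldie, and N. Veraverbeke. Subexponentiality and infinite divisibility. \emph{Z. Wahrsch. Verw. Gebiete}, 49:335--347, 1979.

\bibitem{Fan} J. Fan. On the optimal rates of convergence for nonparametric deconvolution problems. \emph{Ann. Statist.}, 19:1257--1272, 1991.

\bibitem{GLL} E. Gassiat, S. Le Corff, and L. Leh\'ericy. Deconvolution with unknown noise distribution is possible for multivariate signals. \emph{Ann. Statist.}, 50:303--323, 2022.

\bibitem{HW} P. Hall and A.H. Welsh. Best attainable rates of convergence for estimates of parameters of regular variation. \emph{Ann. Statist.}, 12:1079--1084, 1984.

\bibitem{Hoeffding} W. Hoeffding. A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.}, 19:293--325, 1948.

\bibitem{HL} H. Hult and F. Lindskog. On regular variation for infinitely divisible random vectors and additive processes. \emph{Adv. in Appl. Probab.}, 38:134--148, 2006.

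\bibitem{KKR} O. Kley, C. Kl\"uppelberg, and G. Reinert. Risk in a large claims insurance market with bipartite graph structure. \emph{Operations Research}, 64:1159--1176, 2016.

\bibitem{Kotlarski} I. Kotlarski. On characterizing the gamma and the normal distribution. \emph{Pacific J. Math.}, 20:69--76, 1967.

\bibitem{LT} A.W. Ledford and J.A. Tawn. Modelling dependence within joint tail regions. \emph{J. Roy. Statist. Soc. Ser. B}, 59:475--499, 1997.

\bibitem{LV} T. Li and Q. Vuong. Nonparametric estimation of the measurement error model using multiple indicators. \emph{J. Multivariate Anal.}, 65:139--165, 1998.

\bibitem{LRR} F. Lindskog, S.I. Resnick, and J. Roy. Regularly varying measures on metric spaces: hidden regular variation and hidden jumps. \emph{Probab. Surveys}, 11:270--314, 2014.

\bibitem{NR} M.H. Neumann and M. Rei\ss. Nonparametric estimation for L\'evy processes from low-frequency observations. \emph{Bernoulli}, 15:223--248, 2009.

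\bibitem{Resnick2002} S.I. Resnick. Hidden regular variation, second order regular variation and asymptotic independence. \emph{Extremes}, 5:303--336, 2002.

\bibitem{Resnick2007} S.I. Resnick. \emph{Heavy-Tail Phenomena: Probabilistic and Statistical Modeling}. Springer, New York, 2007.

\bibitem{Tsybakov} A.B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, New York, 2009.

\bibitem{VLVI} J. Virta, N. Lietz\'en, L. Viitasaari, and P. Ilmonen. Latent model extreme value index estimation. Preprint, arXiv:2003.10330, 2020.

\bibitem{Weissman} I. Weissman. Estimation of parameters and large quantiles based on the $k$ largest observations. \emph{J. Amer. Statist. Assoc.}, 73:812--815, 1978.

\bibitem{WC} G.B. Weller and D. Cooley. A sum characterization of hidden regular variation with likelihood inference via expectation-maximization. \emph{Biometrika}, 101:17--36, 2014.

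\end{thebibliography}

\end{document}
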